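\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,a4wide,enumerate}

\newcommand{\PL}{{\it plt}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\seq}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Competitive On-line Algorithms and Lower Bounds\\ for Controlling Palletizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study palletizers in which labeled bins arrive on a main conveyor, are distributed onto FIFO buffer conveyors of unbounded capacity, and are then stacked onto one pallet per label. Every unfinished pallet occupies a stack-up place. Gurski, Rethmann, and Wanke asked how to compute a good distribution and whether palletizers admit competitive on-line algorithms.

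Suppose that an on-line algorithm is told that $k\ge 2$ conveyors and $p$ places suffice off-line. We prove that exactly $\binom k2+1$ conveyors are necessary and sufficient for it to stay within a constant factor of $p$. With any fixed number $K\ge k^2$ of conveyors the best factor is $\Theta(k^2)$. Our algorithm is deterministic and runs in polynomial time, and the lower bounds also hold for randomized algorithms. Without additional conveyors, even the off-line problem is hard: for all fixed $k\ge4$ and $\varepsilon>0$ it is NP-hard to distinguish whether $m$ pallets need one place or more than $m^{1-\varepsilon}$ places. For $k=2$ we obtain a $12$-approximation. Finally, if $k$ conveyors are already filled and a bounded number of bins of each is visible, then the optimal competitive ratio is exactly $k$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
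\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

An order-picking system delivers the bins of many customer orders mixed together on one main conveyor. A multi-line palletizer separates the orders in two stages. First, each bin is pushed onto one of $k$ buffer conveyors. Then a robot repeatedly takes the front bin of some buffer conveyor and puts it on the pallet of its order. From its first to its last bin a pallet occupies a {\em stack-up place}, and these places are scarce.

The second stage is the {\sc FIFO Stack-Up} problem of Gurski, Rethmann, and Wanke. It is equivalent to computing directed pathwidth, and it is NP-complete, but it is polynomial for every fixed $k$ \cite{GRW16,GRR18}. Exact, parameterized, and approximation algorithms are given in \cite{GRW15}. These results assume that the buffer conveyors are already filled and that their contents are known. The paper \cite{GRW15} ends by asking to remove these assumptions. Is there an on-line algorithm that needs only $d\cdot p$ places whenever $p$ places suffice? And how should the bins be distributed in the first stage? First on-line heuristics for the second stage appear in \cite{GRWol}, and single-line systems are analyzed competitively in \cite{RW01}. We know of no earlier performance guarantee for the first stage.

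Several neighboring problems are well understood. If a target order of the items is given, then patience sorting reaches it on-line with the minimum number of parallel queues \cite{Tar72}. Karrenbauer et al.\ \cite{KM22} study what can be achieved with fewer queues. In the train marshalling problem \cite{DHMR00,BDK10} the order of the groups is free, but the tracks are emptied one after another. In a palletizer the order is free, the queues can be interleaved arbitrarily, and $p$ groups may be unfinished at once.

Our main result concerns on-line distribution. Let $d(k,K)$ be the best factor $d$ for which an on-line algorithm with $K$ conveyors, knowing $k$ and $p$, needs at most $d\cdot p$ places whenever $k$ conveyors and $p$ places suffice off-line. As in \cite{GRW15}, the capacity of a conveyor is not limited.

\begin{theorem}\label{th-main}
Let $k\ge2$. If $K\le\binom k2$, then $d(k,K)=\infty$. If $K>\binom k2$, then
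\[
\binom{k-2}{2}~\le~ d(k,K)~\le~\min\Big\{2k^3,\ \frac{K}{K-\binom k2}\cdot k(k+1)\Big\}.
\]
In particular, $d(k,K)=\Theta(k^2)$ for all $K\ge k^2$. The upper bounds are achieved by a deterministic polynomial-time algorithm. The lower bounds also hold for randomized algorithms.
\end{theorem}

The bounds depend neither on the number of pallets nor on their sizes, and the algorithm uses no look-ahead.

The sections are arranged as follows. Section \ref{sec-prel} defines the problems. In Section \ref{sec-hard} we show that for $k\ge4$ no useful approximation is possible without additional conveyors, even off-line, unless $\mathrm P=\mathrm{NP}$.

Section \ref{sec-alg} contains the algorithm. It is a version of patience sorting that tolerates a bounded amount of disorder on each conveyor. Its obstructions are the block-decreasing sequences of Suk and Zeng \cite{SZ21}, adapted to repeated labels. Arranging items in levels by the size of the obstruction seen so far is in the spirit of the on-line interval coloring of Kierstead and Trotter \cite{KT81}.

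In Section \ref{sec-lower} we prove the lower bounds. They use the schedule by which a one-way automaton with $k$ heads compares $\binom k2$ nested pairs of words, see Yao and Rivest \cite{YR78}. We also show that for $k\ge 4$ a deterministic algorithm has to know $p$. In Section \ref{sec-proc} we determine the optimal competitive ratio for the second stage alone.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Statement}\label{sec-prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We follow the conventions of \cite{GRW15}. Each bin $b$ has a positive integer $\PL(b)$ as its {\em pallet symbol}, and each pallet has at least two bins. There are $n$ bins and $m$ pallets. We write $[t_1,\ldots,t_r]$ for a sequence of bins with the pallet symbols $t_1,\ldots,t_r$. For a set $A$ of pallets, $\seq A$ denotes a sequence with one bin for each pallet of $A$, in increasing order. We write $A<A'$ if every element of $A$ is smaller than every element of $A'$.

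Let $Q=(q_1,\ldots,q_k)$ be a list of sequences of bins, which we also call {\em conveyors}. A {\em processing} of $Q$ removes all bins, one per step, and always takes the front bin of some sequence. A pallet is {\em open} if some but not all of its bins have been removed. The processing {\em uses at most $p$ places} if at most $p$ pallets are open after each step. Let $\opt(Q)$ be the least $p$ for which such a processing exists. Deleting all bins of a pallet does not increase $\opt(Q)$.

For a given processing, let $I(t)$ be the closed real interval from the step that opens pallet $t$ to the step that closes it. Two pallets {\em conflict} if each of them has a bin that lies ahead of a bin of the other on some conveyor.

\begin{remark}\label{rem-int}
All endpoints of the intervals $I(t)$ are distinct. Hence a processing uses at most $p$ places if and only if no point lies in more than $p$ intervals. In this case at most $p$ intervals intersect pairwise, and the intervals can be split into $p$ classes of pairwise disjoint intervals. The intervals of conflicting pallets always intersect.
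\end{remark}

A {\em distribution} of a {\em main sequence} $w=(b_1,\ldots,b_n)$ onto $k$ conveyors is a partition of $w$ into a list $Q$ of $k$ possibly empty subsequences. Let $\opt_k(w)$ be the minimum of $\opt(Q)$ over these distributions.

\begin{description}\setlength{\itemsep}{0pt}
\item[Name] {\sc FIFO Distribution}
\item[Instance] A main sequence $w$ and positive integers $k$ and $p$.
\item[Question] Is $\opt_k(w)\le p$?
\end{description}

\begin{example}[Distribution]
For $w=[1,\ldots,m,1,\ldots,m]$ we have $\opt_1(w)=m$. Putting the two halves on different conveyors shows that $\opt_2(w)=1$.
\end{example}

An {\em on-line distribution algorithm} is given $k$, $p$, and a number $K$ of conveyors. It has to put $b_i$ on a conveyor before it sees $b_{i+1}$. It is {\em $d$-competitive} for $k$ and $K$ if, for all $p$ and all $w$ with $\opt_k(w)\le p$, its distribution $Q$ satisfies $\opt(Q)\le d\cdot p$. The value $d(k,K)$ is the infimum of all $d$ for which a deterministic $d$-competitive algorithm exists. For a randomized algorithm we take the expectation of $\opt(Q)$, where $w$ is fixed in advance.

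Our lower bounds thus hold even if $Q$ is processed optimally. Our algorithm does not need this: it supplies a processing together with the distribution.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{NP-hardness}\label{sec-hard}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In contrast to {\sc FIFO Stack-Up}, the distribution problem is hard for four conveyors and one place. The later sections do not depend on this proof.

\subsection{Row Systems}

A {\em row system} is a list of words $R_1,\ldots,R_\ell$, called {\em rows}, of which the first four and the last four are empty. Every letter occurs exactly twice, either in two rows $r,r+1$ (a {\em short} letter) or in two rows $r,r+2$ (a {\em long} letter). For $1\le r\le \ell-4$ we call
\[
P_r=\{r,r+1,r+2,r+4\}
\]
a {\em pass}. An {\em assignment} maps every letter to a pass that contains both of its rows. So a short letter in rows $r,r+1$ goes to $P_{r-1}$ or $P_r$. A long letter in rows $r,r+2$ goes to its {\em main} pass $P_r$ or its {\em spare} pass $P_{r-2}$. The assignment is {\em valid} if the letters of each pass have a linear order that agrees with their order in every row.

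\begin{lemma}\label{le-rows}
It is NP-hard to decide whether a row system has a valid assignment.
\end{lemma}

\begin{proof}
Satisfiability is NP-complete for formulas of the following kind \cite{BK12}. Each clause has at most three literals, which are all positive or all negative. A drawing without crossings is given in which the variables lie on a horizontal line and each clause is a horizontal segment with vertical legs to its variables. Positive clauses lie above the line and negative clauses below it.

{\em Circuits.} We turn the positive clauses into a circuit whose levels are lists of {\em wires}. Level $0$ is the list of variables. Level $i+1$ arises by cutting level $i$ into consecutive pieces and applying a gate to each piece. A {\em copy gate} replaces one wire by $c\ge0$ wires of the same value. An {\em or-gate} replaces two adjacent wires by their disjunction.

First we make one copy of each variable per leg. Then we repeatedly take an innermost remaining clause. Its wires are adjacent, and we merge them by at most two or-gates. We {\em mark} the resulting wire and delete it by a copy gate with $c=0$. Meanwhile all other wires are copied with $c=1$. The negative clauses give a second circuit, whose level $0$ carries the negated values. The formula is satisfied if and only if all marked wires are true.

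{\em Rows.} Let $s$ exceed the depth of both circuits by five. Each variable is one short letter in rows $s,s+1$, shared by the two circuits. The gates between levels $i$ and $i+1$ of the positive circuit belong to pass $P_{s+i}$, and their first, second, and third rows are $s+i$, $s+i+1$, $s+i+2$. In the negative circuit they belong to $P_{s-i-1}$, and these rows are $s-i+1$, $s-i$, $s-i-1$. Each wire is a short letter. Each gate has one or two long letters of its own and prescribes the following orders.
\[
\begin{array}{|l|l|l|l|}
\hline
\text{gate}&\text{first row}&\text{second row}&\text{third row}\\
\hline
\text{copy } a\to b_1,\ldots,b_c & f\,a & a\,b_1\cdots b_c & b_1\cdots b_c\,f\\
\text{or } a_1,a_2\to b & f_1\,a_1\,a_2\,f_2 & a_1\,b\,a_2 & f_2\,b\,f_1\\
\hline
\end{array}
\]
The patterns of the gates of a pass are concatenated from left to right. Row $r$ receives prescriptions from $P_{r-2}$, $P_{r-1}$, and $P_r$. The first and the last have no letter in common. Consecutive ones share only the wires of one level and agree on their order. So we can merge them into one word $R_r$.

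Finally we {\em double} each marked wire and the letter $f$ of each copy gate. This means that we replace the letter $e$ by $ee'$ in one of its rows and by $e'e$ in the other. In a valid assignment each of the two possible passes then contains one of the twins. Note that the two possible passes of a variable are those of the two gates that consume it. For any other wire they are the passes of the gates that produce and consume it.

{\em From a valid assignment to truth values.} Let a variable be false if and only if it is assigned to $P_s$. We claim that every false wire is unmarked and lies in the pass of the gate that consumes it. This holds on level $0$ of both circuits. Consider a gate with a false output $b$. Its inputs are false, so by induction they lie in its pass. For a copy gate the pass also contains a twin of $f$, and the rows order $f,a,b$ cyclically. For an or-gate the pass contains some $f_i$, since $f_1$ and $f_2$ cannot share their spare pass, and the rows order $f_i,a_i,b$ cyclically. So neither $b$ nor a twin of $b$ lies in this pass. This proves the claim, and the formula is satisfied.

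{\em From satisfying truth values to an assignment.} Put each false wire into the pass of the gate that consumes it and each unmarked true wire into its other pass. For a variable the two circuits give the same result. Separate all twins. For an or-gate, put $f_1$ into the main pass if $a_1$ is true, and $f_2$ otherwise. The other long letter goes to the spare pass.

The letters of a copy gate that lie in its pass can be ordered as $fa$ or as $b_1\cdots b_cf$. For an or-gate we use a subword of $bf_1a_2$ if $a_1$ is true, the word $a_1f_2b$ if only $a_2$ is true, and $a_1a_2f_2$ otherwise. We concatenate these orders over the gates of $P_r$. The remaining letters of $P_r$ have it as their spare pass. They come from different gates of $P_{r+2}$, so rows $r+2$ and $r+4$ order them in the same way. No other letter of $P_r$ occurs in row $r+4$. Inserting them according to row $r+2$ shows that the assignment is valid.
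\end{proof}

\subsection{Hardness Result}

A word is {\em $k$-sortable} if, for some linear order $\prec$ of its letters, it can be partitioned into $k$ strictly increasing subsequences.

\begin{lemma}\label{le-word}
For every fixed $k\ge4$ it is NP-hard to decide whether a word is $k$-sortable, even if each letter occurs at least twice and at most $k$ times.
\end{lemma}

\begin{proof}
We write the rows of a row system one after another. Gap $0$ is the beginning, and gap $r$ is the position behind $R_r$. We move $k$ pointers from gap $0$ to gap $\ell$. In a {\em single move} one pointer crosses one row. First, single moves bring four of the pointers to the gaps $0,1,2,4$. Then, for $r=1,\ldots,\ell-4$, these four pointers cross the four rows of $P_r$ in one move. At the end, single moves bring all pointers to gap $\ell$.

Let $T$ be the number of moves. For $0\le\tau\le T$ we take a new letter $Z_\tau$, and each pointer writes one occurrence of $Z_\tau$ into the gap it occupies after $\tau$ moves. The letters in a gap are sorted by index. Let $u$ be the resulting word.

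Given a valid assignment, let $Z_0\prec\cdots\prec Z_T$. If move $\tau$ is a pass, insert its letters between $Z_{\tau-1}$ and $Z_\tau$ in their linear order. Each pointer collects the occurrences it wrote and, during each pass, the letters of that pass in the row it crosses. This shows that $u$ is $k$-sortable.

Conversely, let $u$ be $k$-sortable. Each of the $k$ subsequences contains each $Z_\tau$ exactly once. The leftmost $Z_{\tau-1}$ precedes every $Z_\tau$, so $Z_{\tau-1}\prec Z_\tau$. A subsequence {\em spans} a row in move $\tau$ if the row lies between its occurrences of $Z_{\tau-1}$ and $Z_\tau$. The number of such subsequences is the number of $Z_{\tau-1}$ left of the row minus the number of $Z_\tau$ left of the row. This is $1$ if the row is crossed in move $\tau$, and $0$ otherwise.

Every letter $e$ of the row system satisfies $Z_{\tau-1}\prec e\prec Z_\tau$ for some $\tau$. Each occurrence of $e$ then belongs to a subsequence that spans its row in move $\tau$. So this move is a pass containing both rows of $e$, and we assign $e$ to it. Within one row, all letters of a pass belong to the same subsequence and therefore appear in the order $\prec$. The assignment is valid.
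\end{proof}

\begin{theorem}\label{th-hard}
For all fixed $k\ge4$ and $0<\varepsilon<1$ it is NP-hard to distinguish $\opt_k(w)=1$ from $\opt_k(w)>m^{1-\varepsilon}$, even if each pallet has at most $k$ bins.
\end{theorem}

\begin{proof}
Let $u$ be a word with $N$ different letters as in Lemma \ref{le-word}, and let $M=(N(N+k^3))^{\lceil1/\varepsilon\rceil}$. Take disjoint sets $A_e$ of $M$ pallets, and obtain $w$ by replacing each occurrence of a letter $e$ by $\seq{A_e}$. If $u$ is $k$-sortable, we distribute these blocks like the occurrences. Then $\opt_k(w)=1$.

Now suppose that some distribution onto $k$ conveyors is processed with $p\le m^{1-\varepsilon}$ places. Since $m=NM$, we have $M\ge(N+k^3)p$. Fix a letter $e$, two of its blocks, and a conveyor. The pallets whose bins from both blocks lie on this conveyor conflict pairwise, so there are at most $p$ of them. Hence at least $M-k^3p\ge Np$ pallets of $A_e$ have all their bins on different conveyors. By Remark \ref{rem-int}, some $N$ of them have pairwise disjoint intervals.

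We thus have $N$ families of $N$ disjoint intervals. Select the interval that ends first, discard its family and the leftmost interval of every other family, and repeat. This selects one pallet per letter such that the intervals are pairwise disjoint. Order the letters like these intervals. The bins of the selected pallets form a copy of $u$, and each conveyor carries a strictly increasing subsequence of it. So $u$ is $k$-sortable.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An On-line Algorithm to Distribute the Bins}\label{sec-alg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We rename the pallets $1,2,\ldots$ in the order in which their first bins arrive, and we put $t_i=\PL(b_i)$. This can be done on-line.

\subsection{Descents}

Let $\beta$ be a positive integer. A {\em $\beta$-descent of length $h$} is a list $(D_1,\ldots,D_h)$ of sets of bins with the following properties.
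\begin{enumerate}[(1)]
\item Each $D_j$ consists of $\beta$ bins for $\beta$ different pallets.
\item If $b_i\in D_j$, $b_{i'}\in D_{j'}$, and $j<j'$, then $i<i'$ and $t_i>t_{i'}$.
\end{enumerate}
An optimal processing need not open the pallets in the order of our numbering. Nevertheless it excludes long descents.

\begin{lemma}\label{le-desc}
Let $k\ge2$ and $\opt_k(w)\le p$, and let $w$ contain a $\beta$-descent of length $h$.
\begin{enumerate}[(a)]
\item We have $\big(h-1-\binom k2\big)\cdot\beta<\binom{k+1}2\cdot p$.
\item If $\beta>2kp$, then $h\le\binom k2+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $h\ge2$. Fix a distribution onto $k$ conveyors and a processing with at most $p$ places. For $2\le j\le h$ let $T_j$ be the set of pallets of $D_j$. For $t\in T_j$ let $f(t)$ be the first bin of $t$ in $w$, and let $g(t)$ be its bin in $D_j$. Since $t$ is smaller than all pallets of $D_1$, the bin $f(t)$ arrives before all bins of $D_1$, while $g(t)$ arrives after them. We obtain two facts.
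\begin{enumerate}[(i)]
\item Every $f$-bin arrives before every $g$-bin.
\item For $t\in T_j$ and $t'\in T_{j'}$ with $j<j'$, the order of arrival is $f(t'),f(t),g(t),g(t')$.
\end{enumerate}
The {\em type} of $t$ is the set of the one or two conveyors that carry $f(t)$ and $g(t)$. Any two pallets of type $\{u\}$ conflict by (i). Two pallets of type $\{u,v\}$ from different sets $T_j$ also conflict. This follows from (ii) if their $f$-bins are on the same conveyor, and from (i) otherwise.

(a) At most $kp$ pallets have a type of size one. We claim that for each type of size two there is a $j$ such that at most $p-1$ pallets of this type lie outside $T_j$. If the intervals of this type intersect pairwise, there are at most $p$ of them and the claim is clear. Otherwise there are $t,t'$ of this type with $I(t)$ entirely to the left of $I(t')$. They lie in the same set $T_j$. The interval of any pallet of this type outside $T_j$ meets both, so it contains the right endpoint of $I(t)$. This proves the claim.

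We discard one such set $T_j$ for each of the $\binom k2$ types. At least $h-1-\binom k2$ sets remain, and together they contain at most $kp+\binom k2(p-1)<\binom{k+1}2p$ pallets.

(b) If conveyor $u$ carries $f$-bins of $T_j$, let $J_{j,u}$ be the closed interval from the first to the last step that removes one of them. A pallet $t\in T_j$ with $f(t)$ on $u$ is {\em inner} if $I(t)$ lies in the interior of $J_{j,u}$. Otherwise $I(t)$ contains an endpoint of $J_{j,u}$, because the two intervals meet. So at most $2kp$ pallets of $T_j$ are not inner, and every $T_j$ contains an inner pallet.

Let $t$ be inner, with $f(t)$ on $u$ and $g(t)$ on $v$. When $g(t)$ is removed, $u$ still carries an $f$-bin, while by (i) $v$ carries none. Hence $u\ne v$, and among these two conveyors $u$ is the one that runs out of $f$-bins later. Two inner pallets of the same type therefore have their $f$-bins on the same conveyor $u$. If they came from different sets $T_j$ and $T_{j'}$, their intervals would lie in $J_{j,u}$ and $J_{j',u}$, which are disjoint by (ii). This is impossible, since they conflict. Thus $h-1\le\binom k2$.
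\end{proof}

\subsection{The Algorithm}

Fix $\beta$. The {\em bottom} of a descent is its smallest pallet. For $j\ge1$ let $x_j(i)$ be the largest bottom of a $\beta$-descent of length $j$ within $b_1,\ldots,b_i$, and let $x_j(i)=0$ if there is no such descent. Put $x_0(i)=\infty$. Clearly $x_j(i)$ is non-decreasing in $i$.

\begin{lemma}\label{le-x}
For $j\ge0$ and $1\le i\le i'\le n$ the following statements hold.
\begin{enumerate}[(a)]
\item If $x_{j+1}(i)>0$, then $x_{j+1}(i)<x_j(i-1)$.
\item If $t_i<x_j(i)$, then $x_j(i)=x_j(i-1)$.
\item Among $t_i,\ldots,t_{i'}$ there are at most $\beta-1$ different values $t$ with $x_{j+1}(i')<t<x_j(i-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), delete the last set from a descent that attains $x_{j+1}(i)$. In (b), a descent that attains $x_j(i)$ cannot contain $b_i$. In (c), bins with $\beta$ such values would extend a descent that attains $x_j(i-1)$, or the empty descent if $j=0$, to a descent of length $j+1$ with bottom greater than $x_{j+1}(i')$.
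\end{proof}

The values can be computed on-line in polynomial time. Indeed, $x_{j+1}(i')$ is the maximum over $i\le i'$ of the $\beta$-th largest element of the set $\{t_\ell \mid i\le\ell\le i',\ t_\ell<x_j(i-1)\}$, where a missing element counts as $0$.

Algorithm {\sc Distribute} in Figure \ref{fig-alg} separates the conveyors $j$ and $j+1$ by a threshold $\theta_j$. The threshold rests until $x_{j+1}$ reaches it and then jumps to $x_j$. Every bin receives a {\em stamp}. Once the conveyors are filled, they are processed by always removing a front bin with the smallest stamp.

\begin{figure}[ht]
\hrule
{\strut\footnotesize\bf Algorithm {\sc Distribute}$(\beta,K)$}
\hrule
\begin{tabbing}
xxx\=xxx\=xxx\=\kill
$\theta_j:=1$ for $j=1,\ldots,K$\\
for each arriving bin $b_i$ do\\
\> compute $x_1(i),\ldots,x_{K+1}(i)$\\
\> for $j:=1$ to $K$ do\\
\>\> if ($x_{j+1}(i)\ge\theta_j$) then $\theta_j:=x_j(i-1)$ \qquad $\vartriangleright$ the threshold jumps\\
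\> let $j\ge1$ be the smallest index with $\theta_j\le t_i$\\
\> put $b_i$ on conveyor $j$ and give it the stamp $x_j(i)$
\end{tabbing}
\hrule
\caption{On-line distribution of a main sequence without a $\beta$-descent of length $K+1$.}
\label{fig-alg}
\end{figure}

\begin{example}[Stamps]
For $w=[1,\ldots,6,1,\ldots,6]$ and $\beta=K=2$, the threshold $\theta_1$ jumps to $5$ when $b_8$ arrives. We obtain $q_1=[1,2,3,4,5,6,1,5,6]$ with the stamps $0,1,2,3,4,5,5,5,5$, and $q_2=[2,3,4]$ with the stamps $1,2,3$. The processing uses three places.
\end{example}

\begin{lemma}\label{le-alg}
If $w$ has no $\beta$-descent of length $K+1$, then {\sc Distribute}$(\beta,K)$ puts every bin on one of $K$ conveyors, and its processing uses at most $2K(\beta-1)+1$ places.
\end{lemma}

\begin{proof}
Let $\theta_j(i)$ be the threshold used for $b_i$, and put $\theta_0(i)=\infty$. By Lemma \ref{le-x}(a) and induction on $i$, the thresholds never decrease and satisfy
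\begin{equation}\label{eq-inv}
x_{j+1}(i)<\theta_j(i)\le\max\{1,x_j(i-1)\}.
\end{equation}
Since $x_{K+1}$ is always $0$, the threshold $\theta_K$ stays $1$. So every bin $b_i$ is put on some conveyor $j\le K$, and then $\theta_j(i)\le t_i<\theta_{j-1}(i)$.

The stamps on each conveyor are non-decreasing. Hence all bins are removed in non-decreasing order of stamps. Consider the moment after a bin with stamp $z$ has been removed. Every open pallet has a bin with stamp at most $z$ and a bin with stamp at least $z$. We call a bin $b_\ell$ on conveyor $j$
\[
\text{{\em early} if } x_j(\ell)\le z<t_\ell,\qquad\text{and {\em late} if } t_\ell<z\le x_j(\ell).
\]
Every open pallet other than $z$ has an early or a late bin. It suffices to show that on each conveyor $j$ the bins of either kind belong to at most $\beta-1$ pallets.

Let $b_i$ and $b_{i'}$ be the first and the last early bin on conveyor $j$. For $i<\ell\le i'$ we have $x_j(\ell)\le z<t_i<\theta_{j-1}(i)$, so $\theta_{j-1}$ does not jump at these times. Every early bin $b_\ell$ on this conveyor therefore satisfies
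\[
x_j(i')\le z<t_\ell<\theta_{j-1}(i)\le x_{j-1}(i-1).
\]
The last inequality follows from (\ref{eq-inv}), since $\theta_{j-1}(i)>t_i\ge1$. Lemma \ref{le-x}(c) gives the bound.

Now let $b_i$ and $b_{i'}$ be the first and the last late bin on conveyor $j$. A jump of $\theta_j$ at a time $\ell$ with $i<\ell\le i'$ would give $\theta_j(i')\ge x_j(\ell-1)\ge x_j(i)\ge z>t_{i'}$, contrary to the choice of conveyor $j$ for $b_{i'}$. So every late bin $b_\ell$ on this conveyor satisfies
\[
x_{j+1}(i')<\theta_j(i')=\theta_j(\ell)\le t_\ell<z\le x_j(i)=x_j(i-1),
\]
by (\ref{eq-inv}) and Lemma \ref{le-x}(b). Again Lemma \ref{le-x}(c) gives the bound.
\end{proof}

\begin{theorem}\label{th-upper}
For $k\ge2$ and $K=\binom k2+r$ with $r\ge1$ there is a deterministic polynomial-time on-line distribution algorithm that is $\min\{2k^3,\frac Kr\,k(k+1)\}$-competitive.
\end{theorem}

\begin{proof}
Let $\beta=\lceil\binom{k+1}2p/r\rceil$. By Lemma \ref{le-desc}(a) there is no $\beta$-descent of length $K+1$. Since $r(\beta-1)\le\binom{k+1}2p-1$, Lemma \ref{le-alg} bounds the number of places by
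\[
\frac Kr\big(k(k+1)p-2\big)+1\le\frac Kr\,k(k+1)\,p.
\]
For $k=2$ this is at most $12p\le 2k^3p$. For $k\ge3$ we can also take $\beta=2kp+1$ and use only $\binom k2+1$ conveyors, by Lemma \ref{le-desc}(b). This needs at most $4kp\big(\binom k2+1\big)+1\le2k^3p$ places.
\end{proof}

\subsection{Approximation}

Off-line we do not have to know $p$. We take the smallest $p$ for which the corresponding $\beta$ admits no descent that is too long. This $p$ is at most $\opt_k(w)$, and Lemma \ref{le-alg} applies.

For $K=k^2$ we get a processing with at most $2k^2p$ places. By Remark \ref{rem-int} its pallets can be split into $2k^2$ groups, each of which needs at most $p$ places. We may give every group $k^2$ conveyors of its own and process the groups one after another. This yields the following counterpart of Theorem \ref{th-hard}.

\begin{corollary}
Given $w$ and $k\ge2$, one can compute in polynomial time a distribution and a processing with
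\begin{enumerate}[(a)]
\item $\binom k2+1$ conveyors and at most $2k^3\opt_k(w)$ places,
\item $k^2$ conveyors and at most $2k^2\opt_k(w)$ places,
\item $2k^4$ conveyors and at most $\opt_k(w)$ places,
\item two conveyors and at most $12\opt_2(w)$ places.
\end{enumerate}
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds for On-line Distribution}\label{sec-lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section every pallet has exactly two bins, so it does not help an algorithm to know the sizes of the pallets. Our basic instances begin with $[1,\ldots,m]$, and the second bins follow in some order. The first lemma is the head schedule from \cite{YR78} in terms of conveyors.

\begin{lemma}\label{le-yr}
Let $h=\binom k2$, let $A_1<\cdots<A_h$, and let $w=\seq{A_1}\cdots\seq{A_h}\,u_h\cdots u_1$, where $u_j$ consists of one bin for each pallet of $A_j$. If $|A_j|\le p$ for all $j$, then $\opt_k(w)\le p$. If $u_j=\seq{A_j}$ for all $j$, then $\opt_k(w)\le1$.
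\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$ there are no bins. For $k\ge2$ put $\seq{A_j}$ on conveyor $j$ for each $j<k$, and put $u_{k-1}\cdots u_1$ on conveyor $k$. The middle part of $w$ involves $\binom{k-1}2$ sets, and we distribute it inductively onto the conveyors $1,\ldots,k-1$. We process $A_{k-1},\ldots,A_1$ one after another and then the middle part. When $A_j$ has its turn, $\seq{A_j}$ and $u_j$ are at the fronts of two different conveyors. Both bounds follow.
\end{proof}

\begin{lemma}\label{le-inv}
Let $Q$ be a distribution of a main sequence that begins with $[1,\ldots,m]$. Let $L<H$ be sets of pallets whose first bins all lie on one conveyor. Suppose that there are $g$ disjoint pairs $(t,t')\in H\times L$ such that, for each pair, the second bin of $t$ lies ahead of the second bin of $t'$ on some conveyor. Then $\opt(Q)\ge g$.
\end{lemma}

\begin{proof}
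At some moment the first bins of all pallets of $L$, and of no pallet of $H$, have been removed. Consider a pair $(t,t')$. If the second bin of $t'$ is still there, then $t'$ is open. Otherwise the second bin of $t$ has been removed, and $t$ is open.
\end{proof}

\subsection{The Number of Conveyors}

\begin{theorem}\label{th-conv}
Let $1\le K\le\binom k2$ and $g\ge1$. For every deterministic on-line algorithm with $K$ conveyors there is a main sequence $w$ with $m=K^2\binom k2g$ pallets such that $\opt_k(w)=1$, while the algorithm's distribution $Q$ has $\opt(Q)\ge g$.
\end{theorem}

\begin{proof}
Let $h=\binom k2$. We present $[1,\ldots,m]$. Some conveyor $q$ receives the first bins of a set $S$ of at least $Khg$ pallets. We cut the pallets into sets $A_1<\cdots<A_h$, each with at least $Kg$ elements of $S$, and continue with $\seq{A_h}\cdots\seq{A_1}$. Then $\opt_k(w)=1$ by Lemma \ref{le-yr}.

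For each $j$, some conveyor $c_j$ receives the second bins of $g$ pallets of $S\cap A_j$. If $c_j=q$ for some $j$, these pallets conflict pairwise. Otherwise $c_j=c_{j'}$ for some $j<j'$, because $K-1<h$. Then Lemma \ref{le-inv} applies to $L=S\cap A_j$ and $H=S\cap A_{j'}$.
\end{proof}

\subsection{The Number of Stack-up Places}

\begin{theorem}\label{th-places}
Let $k\ge4$ and $K,p\ge1$. For every deterministic on-line algorithm with $K$ conveyors there is a main sequence $w$ such that $\opt_k(w)\le p$, while the algorithm's distribution $Q$ has $\opt(Q)\ge\binom{k-2}2p-K$.
\end{theorem}

\begin{proof}
Let $N=\binom{k-2}2p$ and $m=K\cdot4^N$. We present $[1,\ldots,m]$ and choose a set $W$ of $4^N-1$ pallets whose first bins lie on one conveyor. Initially no conveyor is marked. In each round we present the second bin of the median $t$ of $W$. Suppose that the algorithm puts it on conveyor $q$.
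\begin{itemize}
\item If $q$ is unmarked, we call $t$ {\em high}, mark $q$ with $t$, and keep in $W$ only the pallets smaller than $t$.
\item If $q$ is marked, we call $t$ {\em low}, pair it with the pallet that marks $q$, erase the mark, and keep in $W$ only the pallets larger than $t$.
\end{itemize}
We stop at the $N$-th high pallet. This takes fewer than $2N$ rounds, so $W$ never becomes empty. Then we present all remaining second bins in increasing order.

Every low pallet is smaller than every high pallet, and at most $K$ high pallets are unpaired. Lemma \ref{le-inv} gives $\opt(Q)\ge N-K$.

The second bins of the high pallets arrive in decreasing order. We cut the high pallets into $\binom{k-2}2$ consecutive sets of size $p$ and distribute them onto the conveyors $1,\ldots,k-2$ by Lemma \ref{le-yr}. All other first bins go to conveyor $k-1$. The second bins of the low pallets, which arrive in increasing order, go to conveyor $k$. The final increasing part of $w$ goes to conveyor $1$. We first process the high pallets with $p$ places. After that every conveyor is increasing, and one place suffices.
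\end{proof}

\subsection{Randomized Algorithms}

In each of the last two proofs the adversary chooses from a finite set $\mathcal F$ of main sequences with $\opt_k\le p$, where $p=1$ in the first proof. Every deterministic algorithm needs the stated number $g$ of places on some member of $\mathcal F$.

Let $w$ be the concatenation of $R$ independent, uniformly chosen members of $\mathcal F$ on disjoint sets of pallets. Then $\opt_k(w)\le p$. Fix a deterministic algorithm. Given the earlier members, it acts on the next member as a deterministic on-line algorithm. So its distribution of that member alone needs $g$ places with probability at least $1/|\mathcal F|$. Hence $\opt(Q)\ge g$ with probability at least $1-(1-1/|\mathcal F|)^R$. By averaging, as in Yao's principle \cite{Yao77}, every randomized algorithm has a fixed input on which the same estimate holds.

Let $R\to\infty$, and then let $g\to\infty$ in Theorem \ref{th-conv} and $p\to\infty$ in Theorem \ref{th-places}. This proves the lower bounds of Theorem \ref{th-main}, the bound $\binom{k-2}2$ being trivial for $k<4$. Together with Theorem \ref{th-upper}, the proof of Theorem \ref{th-main} is complete.

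\subsection{The Assumptions of the Model}

Our algorithm is told $p$. For deterministic algorithms and $k\ge4$ this cannot be avoided.

\begin{proposition}
Let $F:\mathbb N\to\mathbb N$ be non-decreasing. For every deterministic on-line algorithm with $K$ conveyors that is not told $p$, there is a main sequence $w$ on which $\opt(Q)\ge F(\opt_4(w))$.
\end{proposition}

\begin{proof}
Consider the game in which an adversary names distinct rational numbers and the algorithm colors them on-line with $K$ colors. For a sequence $\sigma$, let $e_r(\sigma)$ be the least number of entries whose deletion leaves a union of $r$ increasing subsequences. A {\em $g$-inversion} is a subsequence of $2g$ entries of one color in which each of the first $g$ is larger than each of the last $g$.

We claim that for every $G\ge0$ and every non-decreasing $F$ there is a strategy $\Pi(G,F)$ of bounded length whose outcome $\sigma$ either contains an $F(e_2(\sigma))$-inversion or has $G$ colors that each occur at least $F(e_1(\sigma))$ times. For $G=0$ the empty strategy works.

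To construct $\Pi(G+1,F)$, put $F_a(x)=F(a+x)$. Let $L_a$ be a bound on the length of $\Pi(G,F_a)$ that is non-decreasing in $a$, and put $F'(a)=F(a+L_a)$. First play $\Pi(G,F')$ within $(0,1)$. Call the outcome $\sigma$, and let $a=e_1(\sigma)$. Then play $\Pi(G,F_a)$ within $(2,3)$. Call the outcome $\sigma'$, and let $a'=a+e_1(\sigma')\le a+L_a$. We have $F'\ge F$ and $e_r(\sigma\sigma')\le a+e_r(\sigma')$. So we can stop as soon as one of the two plays yields its inversion.

Otherwise there is a set $C$ of $G$ colors that each occur $F'(a)\ge F(a')$ times in $\sigma$, and a set $C'$ of $G$ colors that each occur $F(a')$ times in $\sigma'$. If $C\ne C'$, we are done. If $C=C'$, we append $K\cdot F'(a)$ increasing numbers from $(1,2)$. The whole sequence has $e_1\le a+L_a$ and $e_2\le a'$. Some color occurs $F'(a)$ times in the last part. If it lies in $C$, we have an $F(a')$-inversion. Otherwise it is the additional color we need. This proves the claim.

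For $G=K+1$ the strategy must produce an inversion. We use it with the function $x\mapsto F(x+1)$, and let $L$ bound its length. We present $K\cdot2^L$ first bins and choose $2^L$ pallets whose first bins share a conveyor. We play the strategy with their second bins, representing each new number by the median of the corresponding range of pallets. The colors are the conveyors. The remaining second bins follow in increasing order. For the outcome $\sigma$, Lemma \ref{le-inv} gives $\opt(Q)\ge F(e_2(\sigma)+1)$.

Off-line we use one conveyor for the first bins, two for the two increasing subsequences, and one for all other bins. After the $e_2(\sigma)$ exceptional bins have been removed from the front of the last conveyor, all conveyors are increasing. So $\opt_4(w)\le e_2(\sigma)+1$.
\end{proof}

\begin{remark}
A deterministic algorithm also cannot be competitive in both places and buffer capacity, even if it may remove bins while others arrive. Suppose that it has $K$ conveyors and $P$ places. We present first bins of new pallets. A pallet {\em waits} if its first bin is put on a conveyor that has received at most $P$ waiting pallets so far. Otherwise its second bin follows at once. The second bins of the waiting pallets arrive at the very end, in increasing order. Until then every other first bin is stuck behind $P+1$ waiting pallets, so the number of stored bins is unbounded. Off-line we reserve one of two conveyors for the first bins of the waiting pallets. Then one place and room for $K(P+1)+1$ bins suffice.
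\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{On-line Algorithms for the {\sc FIFO Stack-Up} Problem}\label{sec-proc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We turn to the on-line question in the form stated in \cite{GRW15}. The list $Q=(q_1,\ldots,q_k)$ is fixed, and an algorithm with {\em look-ahead} $c$ sees only the first $c$ remaining bins of each sequence. We assume that it notices when a pallet is complete. It need not know $p$.

Algorithm {\sc Balance} removes a front bin for an open pallet whenever there is one. Otherwise it chooses a non-empty sequence that {\em owns} the fewest open pallets and removes its front bin. This sequence becomes the owner of the pallet just opened.

\begin{theorem}
Algorithm {\sc Balance} has look-ahead $1$ and uses at most $k\cdot\opt(Q)$ places. Conversely, for all $k,p,c\ge1$ and $\delta>0$, every randomized algorithm with look-ahead $c$ uses at least $kp$ places with probability at least $1-\delta$ on some list $Q$ of $k$ sequences with $\opt(Q)\le p$.
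\end{theorem}

\begin{proof}
Let $p=\opt(Q)$. Consider a moment at which {\sc Balance} has to open a pallet, and let $B$ be the set of bins it has removed. Let $b$ be the first bin outside $B$ that an optimal processing removes. Then $b$ is the current front bin of some sequence $q_j$ for {\sc Balance}, so $\PL(b)$ has no bin in $B$. Every open pallet owned by $q_j$ has a bin ahead of $b$ in $q_j$ and a bin outside $B\cup\{b\}$. Hence all these pallets, and also $\PL(b)$, are open in the optimal processing after the removal of $b$. So $q_j$ owns at most $p-1$ open pallets, and the same holds for the sequence that {\sc Balance} chooses. Thus no sequence ever owns more than $p$ open pallets.

For the lower bound take disjoint sets $A_{r,i}$ of $p$ pallets for $1\le r\le R$ and $1\le i\le k$. Choose $\rho_1,\ldots,\rho_R\in\{1,\ldots,k\}$ independently and uniformly. Sequence $q_i$ has $R$ parts. Part $r$ consists of $c+1$ copies of $\seq{A_{r,i}}$. If $i=\rho_r$, it continues with one more copy and then with all $\seq{A_{r,j}}$ for $j\ne i$, in the order of $j$. For each $r$ we can process $A_{r,\rho_r}$ first and then the other sets one after another. So $\opt(Q)\le p$.

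Fix a deterministic algorithm. It {\em tests} $(r,i)$ when it removes the $p$-th bin of part $r$ of $q_i$. Before that it cannot see beyond the $c+1$ copies. So everything it has seen is determined by whether $\rho_r=i$ holds for the pairs tested so far. Let $X_r$ be the position of $(r,\rho_r)$ among the $k$ tests of part $r$. The whole run can be reconstructed from $(X_1,\ldots,X_R)$. Hence the map $(\rho_r)_r\mapsto(X_r)_r$ is a bijection of $\{1,\ldots,k\}^R$. With probability $1-(1-1/k)^R$ we therefore have $X_r=k$ for some $r$. After that test all $kp$ pallets of part $r$ are open. We choose $R$ large and average over the random choices of the algorithm.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Outlook}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Both stages of a multi-line palletizer with unbounded buffers admit on-line algorithms whose loss depends only on the number of conveyors. For filled conveyors the optimal ratio is $k$. For the distribution with known $p$, a bounded ratio exists exactly when more than $\binom k2$ conveyors are available. Table \ref{tab} collects the bounds.

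\begin{table}[ht]
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|l|c|c|}
\hline
\text{task}&\text{lower bound}&\text{upper bound}\\
\hline
\text{processing, bounded look-ahead}&k&k\\
\text{distribution, } K\le\binom k2&\infty&-\\
\text{distribution, } K=\binom k2+1&\binom{k-2}2&2k^3\\
\text{distribution, } K\ge k^2&\binom{k-2}2&2k^2\\
\hline
\end{array}
\]
\caption{Competitive ratios against an off-line solution with $k\ge2$ conveyors.}
\label{tab}
\end{table}

Three questions remain. For exactly $\binom k2+1$ conveyors we have not determined the order of the ratio between $k^2$ and $k^3$. Without additional conveyors the off-line problem has a constant-factor approximation for $k=2$ and is hard to approximate for $k\ge4$, which leaves $k=3$ open. Finally, the instances of Theorem \ref{th-places} have a number of pallets that is exponential in $k^2p$, so better guarantees may be possible for shorter main sequences.

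\end{document}
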